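# Constant Factor Approximation for Unweighted Subset Deletion Problems via a Labeling LP

Claude

*Autonomous unpublished manuscript*

## Abstract

We study deletion problems in undirected graphs in which only the obstructions that involve terminals have to be destroyed. Subset Feedback Vertex Set and Multiway Cut are the two basic examples, and both have constant factor approximations. For richer obstructions, constant factors were known mainly when every vertex is a terminal.

We give randomized constant factor approximations for the unweighted versions of three families of problems:

- hitting all subdivisions of a fixed 2-connected subcubic planar graph that contain a terminal;
- hitting all terminal-rooted minors of a fixed connected plane graph whose roots lie on the outer face;
- $k$-route multiway cut for every fixed $k$, with edge deletions or with vertex deletions (terminals may be deleted), and with no violation of the connectivity bound.

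The constants depend on the fixed graph or on $k$. All three results come from one labeling LP, whose dual is a distribution on vertices that meets an optimum solution with constant probability.

## 1 Introduction

In Subset Feedback Vertex Set (Subset-FVS) we are given a graph $G=(V,E)$ and terminals $T\subseteq V$, and we must hit every cycle through a terminal. Even, Naor and Zosin [11] gave an 8-approximation. Chekuri and Madan [6] later obtained a constant factor from an LP that labels vertices by terminals.

When $T=V$, cycles are the first case of a general theorem. Fomin, Lokshtanov, Misra and Saurabh [12] showed that hitting all minors of any fixed planar graph has a constant factor approximation. In this paper we ask whether Subset-FVS is also the first case of a general theorem. The input to each problem below is an undirected graph $G$ and a terminal set $T$.

**Subset-$H$-Subdivision.** Here $H$ is a fixed 2-connected planar graph of maximum degree at most 3. Delete the fewest vertices so that no remaining subdivision of $H$ contains a terminal.

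**Rooted-$H$-Minor.** Here $H$ is a fixed connected plane graph with a nonempty set of roots on its outer face. Delete the fewest vertices so that no $H$-minor remains in which the branch set of every root contains a terminal.

**$k$-Route Multiway Cut.** In the edge version, delete the fewest edges so that no two terminals are joined by $k$ edge-disjoint paths. In the vertex version, delete the fewest vertices so that no two terminals are joined by $k$ internally disjoint paths.

Terminals may be deleted in all the vertex deletion problems. The first problem is unweighted Subset-FVS when $H$ is a triangle, and it asks to hit long cycles through terminals when $H$ is a longer cycle. The second includes hitting long paths between terminals. The third is Multiway Cut when $k=1$. Its vertex version with $T=V$ asks to hit all subdivisions of $k$ parallel edges, a condition that does not bound treewidth when $k\ge4$.

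**Theorem 1.1.** *For each fixed $H$ or $k$, each of these unweighted problems has a randomized polynomial-time algorithm that returns a feasible solution of expected size $O(\mathrm{OPT})$. The constant and the degree of the polynomial depend on $H$ or $k$.*

The first two cases follow from a more general statement. Following [16], write $\mathrm{tw}(G,T)\le\eta$ if there is a set $R\supseteq T$ and a tree decomposition of $G[R]$ of width at most $\eta$ such that each component of $G-R$ has all its neighbors in one bag. The components of $G-R$ can be arbitrary graphs.

**Theorem 1.2.** *Let $\Pi$ be a property of pairs $(G,T)$ that is definable in monadic second-order logic (MSO), is decidable in polynomial time, holds when $T=\emptyset$, and is preserved by deleting vertices and by shrinking $T$. Suppose that for some constant $\eta$ one of the following is true.*

*(a) $\Pi$ holds exactly when it holds in every component, and it implies $\mathrm{tw}(G,T)\le\eta$.*

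*(b) $\Pi$ holds exactly when it holds in every block, and it implies $\mathrm{tw}(B,T\cap V(B))\le\eta$ for every block $B$.*

*Then deleting the fewest vertices to achieve $\Pi$ has a randomized polynomial-time constant factor approximation.*

Unlike the algorithm of [6], ours do not handle weights, and they do not improve the ratio for Subset-FVS itself. For each problem the algorithm uses a finite table of graphs, which we show to exist but do not construct.

### 1.1 The idea behind the algorithm

The algorithm of [12] simplifies the parts of the graph that have a small boundary and then deletes a random endpoint of a random edge. This succeeds because a solution leaves a sparse graph, and so touches a constant fraction of the edges. With terminals, a solution can leave almost all of a dense graph in place, and its vertices can be far from every terminal. We need another distribution to sample from.

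Suppose that the instance has been simplified, and that an optimum solution $X$ is much smaller than $T$. We show that a constant fraction of the terminals then lie in connected sets that have a small boundary in $G-X$ and also have a neighbor in $X$. We say that $X$ *exposes* these terminals. We do not know the sets, since in $G$ their boundaries may be large.

We describe them by an LP in the style of [6], with one label per terminal. It has two new features. A label may end at a few vertices for free, and each terminal must send flow to $X$ through vertices that carry its label. The main lemma says that a solution to this LP cannot have all its deletion variables small. By duality, a single distribution on the vertices meets every possible $X$ with constant probability.

### 1.2 Other Related Work

For planar minors without terminals, Gupta et al. [14] improved the ratio of [12], and Włodarczyk [20] extended the constant factor to weights. Ahn, Kim and Lee [1] adapted the LP of [6] to ptolemaic deletion. Chandrasekaran et al. [4] showed that its integrality gap is at most 2 when $T=V$.

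Multi-route cuts were studied by Chekuri and Khanna [5], Barman and Chawla [2], and Chuzhoy et al. [8], with polylogarithmic or bicriteria guarantees. For the unit-weight edge version of $k$-Route Multiway Cut, Guruganesh, Sanità and Swamy [15] obtain a constant factor while relaxing $k$ by a constant factor. Their algorithm also works when $k$ is part of the input. We are not aware of an earlier published constant factor for general $H$, or for general fixed $k$ with the exact bound.

We take the plan of alternating simplification and sampling from [12], and the replacement of subgraphs by finite representatives from [3]. The splitting in Section 5 is a familiar tool for parameterized cut problems [7]. The comparison with an ordinary multiway cut in that section is from [15].

### 1.3 Organization

Section 2 presents the LP. Section 3 turns it into an algorithm for any problem that meets four conditions. Sections 4 and 5 verify these conditions.

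## 2 Locating solution vertices via an LP relaxation

We write $m=|T|$ and assume $m\ge1$ in this section. The set of vertices outside $A$ with a neighbor in $A$ is $N(A)$, and $N[A]=A\cup N(A)$. Given $X\subseteq V$, a set $A\subseteq V\setminus X$ is *exposed* if $N(A)\cap X\ne\emptyset$.

**Definition 2.1.** A set $X$ is *$(r,\delta)$-exposing* if, for at least $\delta m$ terminals $t$, one can choose a connected exposed set $A_t\ni t$ with $|N(A_t)\setminus X|\le r$, so that every vertex lies in at most $r$ of the chosen sets.

**Theorem 2.2.** *For every integer $r\ge1$ and rational $\delta\in(0,1]$ there is $\varepsilon\in(0,\delta]$ with the following property. Given $(G,T)$, one can compute in polynomial time a probability distribution $\mu$ on $V$ such that $\mu(X)\ge\varepsilon$ for every $(r,\delta)$-exposing set $X$ with $|X|\le\varepsilon m$.*

We use the constants
$$\gamma=\frac{\delta}{2}\cdot 3^{-\lceil 4(r+1)/\delta\rceil},\qquad \varepsilon=\frac{\delta^2\gamma}{48r}.$$

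### 2.1 LP formulation

The variable $z(v)$ indicates that $v\in X$, the variable $x(v,t)$ that $v\in A_t$, and the variable $y(v,t)$ that $v\in N(A_t)\setminus X$. Each terminal $t$ also has a flow variable for each direction of each edge. Let $\mathrm{in}_t(v)$ and $\mathrm{out}_t(v)$ be the amounts of this flow that enter and leave $v$.

All variables are nonnegative, and $x(v,t)\le1$. The program **Exposure-Rel** minimizes $\lambda$ subject to

$$
\begin{array}{lll}
(1)&\sum_{t\in T}x(v,t)\le r& v\in V\\[2pt]
(2)&\sum_{t\in T}x(t,t)\ge\delta m&\\[2pt]
(3)&x(u,t)\le x(v,t)+y(v,t)+z(v)& t\in T,\ v\in V,\ u\in N(v)\\[2pt]
(4)&\sum_{v\in V}y(v,t)\le r& t\in T\\[2pt]
(5)&\mathrm{out}_t(v)\le x(v,t)& t\in T,\ v\in V\\[2pt]
(6)&\mathbf 1_{v=t}\,x(t,t)+\mathrm{in}_t(v)-\mathrm{out}_t(v)\le z(v)& t\in T,\ v\in V\\[2pt]
(7)&\sum_{v\in V}z(v)\le\varepsilon m&\\[2pt]
(8)&z(v)\le\lambda& v\in V.
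\end{array}
$$

**Lemma 2.3.** *If $X$ is $(r,\delta)$-exposing and $|X|\le\varepsilon m$, then (1)–(7) have a solution in which $z$ is the indicator vector of $X$.*

*Proof.* For a terminal $t$ with a chosen set, give $x(\cdot,t)$ and $y(\cdot,t)$ their intended values. Since $A_t$ is connected and exposed, some path from $t$ to $X$ has all but its last vertex in $A_t$. Send one unit of flow along it. Set all variables of the other terminals to zero. Constraints (1)–(7) now follow from Definition 2.1. □

### 2.2 Rounding scheme and analysis

We sample from the dual solution. Threshold rounding of the labels appears only in the analysis.

**Lemma 2.4.** *Every solution of (1)–(7) has a vertex $v$ with $z(v)>\varepsilon$.*

*Proof.* Suppose that $z(v)\le\varepsilon$ for all $v$. For each terminal $t$ let
$$R_t=\{v: x(v,t)\ge\gamma/3\ \text{ or }\ y(v,t)\ge\gamma/3\}.$$
By (1), a vertex meets the first condition for at most $3r/\gamma$ terminals. By (4), at most $3r/\gamma$ vertices meet the second condition for a given terminal. With (7) this gives
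$$\sum_{t\in T}z(R_t)\le\frac{3r}{\gamma}\cdot\varepsilon m+m\cdot\frac{3r}{\gamma}\cdot\varepsilon=\frac{\delta^2m}{8}.$$
By (2), at least $\delta m/2$ terminals have $x(t,t)\ge\delta/2$. One of them therefore has $z(R_t)\le\delta/4$. Fix this terminal.

For $\theta\in[\gamma,\delta/2]$ let $B_\theta=\{v:x(v,t)\ge\theta\}$. This set contains $t$. By (3), every $v\in N(B_\theta)$ satisfies
$$x(v,t)<\theta\le x(v,t)+y(v,t)+z(v).$$
Since $z(v)\le\gamma/3$, it follows that $N[B_\theta]\subseteq R_t$. It also follows that $v$ lies in $N(B_\theta)$ for a set of values $\theta$ of measure at most $y(v,t)+z(v)$. Hence
$$\int_\gamma^{\delta/2}|N(B_\theta)|\,d\theta\le r+z(R_t)<r+1.\tag{9}$$

Summing (6) over $B_\theta$ shows that at least $x(t,t)-z(B_\theta)$ units of flow leave $B_\theta$. By (5) and (6), a vertex $v\in N(B_\theta)$ receives at most $z(v)+x(v,t)\le z(v)+\theta$ units. Thus
$$\delta/2\le x(t,t)\le z(R_t)+\theta\,|N(B_\theta)|,$$
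and so $|N(B_\theta)|\ge\delta/(4\theta)$. The integral in (9) is then at least $\frac\delta4\ln\frac{\delta}{2\gamma}>r+1$, a contradiction. □

*Proof of Theorem 2.2.* If Exposure-Rel is infeasible, then no relevant $X$ exists by Lemma 2.3, and any $\mu$ will do. Otherwise its optimum $\lambda^*$ exceeds $\varepsilon$ by Lemma 2.4.

Let $\mu(v)$ be optimal dual multipliers for the constraints (8). They are nonnegative, they sum to 1, and $\sum_v\mu(v)z(v)\ge\lambda^*$ for every solution of (1)–(7). Lemma 2.3 now gives $\mu(X)\ge\varepsilon$. The LP has polynomial size, so $\mu$ can be computed in polynomial time. □

## 3 From the LP to an approximation algorithm

To treat edge and vertex deletion together, we let an *instance* be a graph $G$ with terminals $T$ and a set $D$ of *deletable* vertices. We work either with all instances or only with those in which $D=V$.

Given a property $\Pi$, a *solution* is a set $X\subseteq D$ such that $G-X$ satisfies $\Pi$. We assume that the input has a solution. A *piece* is a set $A\subseteq V$ with $N(A)\subseteq D$. Its *order* is $|N(A)|$ and its *load* is $|A\cap T|$.

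We require four conditions.

- **(A1)** $\Pi$ is MSO-definable, decidable in polynomial time, and closed under induced subgraphs and disjoint unions.
- **(A2)** For some constant $\alpha$, a solution of size at most $\alpha(\mathrm{OPT}+m)$ can be found in polynomial time.
- **(A3)** A polynomial-time test declares certain terminals *idle*. Removing an idle terminal from $T$ does not change the set of solutions.
- **(A4)** There is $r_0$ such that for every $M$ there are $L\ge M$, $r$ and $\delta>0$ with the following property. If an instance has no idle terminal, and no piece of order at most $r_0$ with load in $[M,L]$, then every solution $X$ with $1\le|X|\le\delta m$ is $(r,\delta)$-exposing.

**Theorem 3.1.** *Under (A1)–(A4), a randomized polynomial-time algorithm returns a solution of expected size $O(\mathrm{OPT})$.*

### 3.1 Simplifying the instance

**Lemma 3.2.** *There is a constant $M$, depending only on $\Pi$ and $r_0$, with the following property. Let $A$ be a piece of order at most $r_0$ and load at least $M$ such that $G[A]$ satisfies $\Pi$. In polynomial time we can replace $A$ by a graph of constant size with fewer terminals, without changing the optimum. A solution of the new instance can be converted in polynomial time to one of the old instance that is no larger.*

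*Proof.* Let $\mathbf A$ consist of $G[A]$, the vertices of $N(A)$, and the edges between $A$ and $N(A)$. Number the vertices of $N(A)$ and call them the boundary. Their status as terminals, and the edges among them, stay with the rest of the graph.

Call two graphs with the same boundary *equivalent* if gluing any third graph along the boundary gives the same answer for $\Pi$ in both cases. Since $\Pi$ is MSO-definable, each boundary has finitely many equivalence classes [9]. Finitely many third graphs therefore suffice to tell the classes apart. As $\Pi$ is decidable in polynomial time, so is membership in a class.

The *signature* of $\mathbf A$ consists of its boundary size and the set of triples
$$\bigl(|S|,\ S\cap N(A),\ \text{the class of }\mathbf A-S\bigr),\qquad S\subseteq D\cap N[A],\ |S|\le r_0.$$
There are finitely many signatures, and a signature can be computed in polynomial time. For each signature that arises from a piece satisfying $\Pi$, fix one such piece as its representative. Let $M$ exceed the load of every representative. We replace $A$ by the representative of its signature.

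Let $X$ be a solution of either instance, and let $S$ be its part in the piece and the boundary. If $|S|>r_0$, use the whole boundary in place of $S$. By (A1) this is still a solution, because the piece itself satisfies $\Pi$. Now $|S|\le r_0$, and exhaustive search finds a set $S'$ with the same triple in the other instance. Exchanging $S$ for $S'$ gives a solution of the same size there. □

Fix this $M$. Take $L,r,\delta$ from (A4), and then $\varepsilon$ from Theorem 2.2. We use three rules. In the last two, $A$ is a piece of order at most $r_0$ with load in $[M,L]$.

1. Remove an idle terminal from $T$.
2. If $G[A]$ satisfies $\Pi$, replace $A$ by Lemma 3.2.
3. If $G[A]$ violates $\Pi$, add $N(A)$ to the output, together with the solution that (A2) finds for $G[A]$. Continue with $G-N[A]$.

To find such a piece, try every $Y\subseteq D$ with $|Y|\le r_0$ and every union of at most $L$ components of $G-Y$. Each rule decreases $m$.

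Rules 1 and 2 preserve the optimum. Rule 3 decreases it by at least $\mathrm{OPT}(G[A])\ge1$, since a solution restricts to solutions of both $G[A]$ and $G-N[A]$. It adds at most $r_0+\alpha(\mathrm{OPT}(G[A])+L)$ vertices to the output. Its cost is therefore at most $r_0+\alpha(L+1)$ times the decrease in the optimum.

### 3.2 Sampling

**Algorithm 1.** Repeat the following steps.

1. Apply Rules 1–3 until none applies.
2. If the current instance satisfies $\Pi$, take its empty solution. Otherwise take the solution from (A2). Undo all earlier steps to obtain a solution of the input, and record it.
3. If the current instance satisfies $\Pi$, stop and return the smallest recorded solution.
4. Compute $\mu$ by Theorem 2.2. Sample $v$ from $\mu$ conditioned on $D$, or uniformly from $D$ if $\mu(D)=0$. Add $v$ to the output and delete it.

*Proof of Theorem 3.1.* The rules are applied at most $|T|$ times in total, and each application creates $O(1)$ vertices. Every execution of Step 4 deletes a vertex. So the running time is polynomial.

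Let $\mathrm{OPT}'$ denote the optimum of the current instance. It never increases. Consider the first iteration in which, after Step 1, either $\mathrm{OPT}'=0$ or $\mathrm{OPT}'>\varepsilon m$. We bound the size of the solution recorded in this iteration.

Step 2 contributes at most $\alpha(1+1/\varepsilon)\mathrm{OPT}$ vertices. All applications of Rule 3 together contribute at most $(r_0+\alpha(L+1))\mathrm{OPT}$.

In each earlier iteration, an optimum solution $X$ of the current instance has $1\le|X|\le\varepsilon m$. It is $(r,\delta)$-exposing by (A4). By Theorem 2.2, and whatever the history, the sampled vertex lies in $X$ with probability at least $\varepsilon$. When it does, $\mathrm{OPT}'$ drops by one. The expected number of sampled vertices is thus at most $\mathrm{OPT}/\varepsilon$. □

We use the following observation in both verifications of (A4).

**Remark 3.3.** Suppose $G$ has no piece of order at most $r_0$ with load in $[M,L]$. Let $A$ be a piece *of $G-X$* with order at most $r_0$ and load at most $L$. The components of $G[A]$ that are not exposed together form a piece *of $G$* with order at most $r_0$. Hence they contain fewer than $M$ terminals in total.

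## 4 Constant factor approximation for subdivisions and rooted minors

### 4.1 Proof of Theorem 1.2

Here $D=V$. Condition (A1) follows from the hypotheses, and deleting all terminals gives (A2).

A *unit* means a component in case (a) and a block in case (b). Declare a terminal $t$ idle if every unit of $G$ containing it satisfies $\Pi$. Each unit of $G-X$ that contains $t$ is an induced subgraph of one of these. It therefore satisfies $\Pi$ whether or not $t$ is a terminal, which proves (A3).

It remains to prove (A4). Set
$$w=\eta+2,\quad r_0=r=2w,\quad L=s=4(8w+11M),\quad \delta=1/(2s).$$
Let $G$ and $X$ be as in (A4), and let $G'=G-X$. Note that $m\ge2s$ and $|X|\le m/4$.

In a rooted tree decomposition, the *top* of a vertex is the highest node whose bag contains it. The *adhesion* of a non-root node is the intersection of its bag with its parent's bag. Call such a node *narrow* if its adhesion is empty in case (a), or has at most one vertex in case (b).

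**Lemma 4.1.** *$G'$ has a rooted tree decomposition in which every adhesion has at most $w$ vertices, every node is the top of at most $w$ terminals, and a node with more than two children has only narrow children.*

*Proof.* A unit without terminals gets a single bag. For any other unit $K$, take a set $R$ and a decomposition witnessing $\mathrm{tw}(K,T\cap V(K))\le\eta$. For each component $C$ of $K-R$, attach a leaf with bag $N_K[C]$ to a node containing $N_K(C)$. Call these leaves and the single bags *large*, and call the other nodes *small*.

In case (b), root the block tree of each component at a block. Add the parent cut vertex of each non-root block to all bags of that block. For each cut vertex $c$, create a node with bag $\{c\}$. Attach it below a node that contains $c$ in the block above $c$, and attach the blocks below $c$ to it.

In both cases, join the components below a new root with an empty bag. Finally, duplicate small nodes until each has at most two children.

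The large nodes, the nodes $\{c\}$ and the root have only narrow children. Small bags have at most $w$ vertices, and no large node is the top of a terminal. The three properties follow. □

Call a node *active* if its subtree contains the top of a terminal. Let $\Lambda$ be the set of active narrow nodes that have no active narrow proper descendant.

**Case 1: $|\Lambda|\ge m/s$.** For $u\in\Lambda$, consider the vertices whose tops lie in the subtree of $u$. Take a component $C$ of the graph they induce that contains a terminal $t$. All neighbors of $C$ in $G'$ lie in the adhesion of $u$.

Suppose $C$ is not exposed. Since $u$ is narrow, every unit of $G$ containing $t$ lies in $G[N[C]]$, which is an induced subgraph of $G'$. Then $t$ is idle, a contradiction. We thus obtain $|\Lambda|\ge\delta m$ disjoint sets as in Definition 2.1.

**Case 2: $|\Lambda|<m/s$.** Call a node *wide* if it has at least three active children. Each of these children is narrow, so its subtree contains a node of $\Lambda$. Hence there are at most $|\Lambda|$ wide nodes, and they have at most $2|\Lambda|$ active children in total.

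Working upward from the leaves, select at most $m/s$ active nodes whose removal leaves fewer than $s$ terminals with tops in any one component of the tree. Add the wide nodes, and close the set under lowest common ancestors. The result $W$ consists of at most $4m/s$ active nodes, and each component of the tree minus $W$ has at most two neighbors in $W$.

The number of these components that contain an active node is at most
$$1+2|W|+2|\Lambda|\le 11m/s.$$
For each of them, take the vertices that appear only in its bags. These sets are disjoint pieces of $G'$, each of order at most $2w$ and load less than $s$.

A terminal of $G'$ outside these pieces has its top in $W$ or lies in the adhesion of a node of $W$. There are at most $8wm/s$ such terminals. By Remark 3.3, at most $11Mm/s$ terminals lie in components of the pieces that are not exposed. The exposed components therefore contain at least
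$$m-|X|-(8w+11M)m/s\ge m/2$$
terminals. At least $m/(2s)$ of these components contain a terminal, so $X$ is $(r,\delta)$-exposing.

This proves (A4), and Theorem 1.2 follows from Theorem 3.1. □

### 4.2 The two applications

Both properties are MSO-definable, hold when $T=\emptyset$, and are preserved by deleting vertices and shrinking $T$. Both can be decided in polynomial time by the disjoint paths and rooted minor algorithms of Robertson and Seymour [19].

**Rooted-$H$-Minor.** Since $H$ is connected, the property is determined by components. We use the following theorem of Hodor, La, Micek and Rambaud [16], which builds on [17]. For every plane graph $H$ there is a constant $\eta$ such that either $\mathrm{tw}(G,T)\le\eta$, or $G$ has an $H$-minor in which the branch set of every vertex on the outer face meets $T$. Thus Theorem 1.2(a) applies.

**Subset-$H$-Subdivision.** Since $H$ is 2-connected, the property is determined by blocks. For a block without terminals we can take $R=\emptyset$. The next lemma handles the other blocks, so Theorem 1.2(b) applies.

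**Lemma 4.2.** *There is $\eta=\eta(H)$ such that in a 2-connected graph $B$ of treewidth greater than $\eta$, every vertex $t$ lies on a subdivision of $H$.*

*Proof.* Fix an edge $uv$ of $H$. Take three copies of $H-uv$ and join them in a ring, with an edge from $v$ in each copy to $u$ in the next. The ring is planar and subcubic. Graphs that exclude a fixed planar minor have bounded treewidth [18], and a subcubic minor is also a topological minor. So for large $\eta$, the graph $B$ contains a subdivision $F$ of the ring.

If $t\notin V(F)$, use 2-connectivity to add to $F$ a path through $t$ that meets $F$ only in its two distinct ends. One of the three subdivided copies, say $J$, contains neither $t$ nor an end of this path.

Replace $J$ by a single edge $e$ between its copies of $u$ and $v$. The resulting graph is 2-connected, so it has a cycle through $e$ and $t$. This cycle without $e$, together with $J$, is a subdivision of $H$ in $B$ that contains $t$. □

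## 5 Constant factor approximation for $k$-Route Multiway Cut

Let $\Pi_k$ be the property that any two terminals are separated by fewer than $k$ deletable vertices other than themselves.

Subdivide every edge of the input once. For the edge version, let $D$ be the set of new vertices. For the vertex version, let $D$ be the set of all vertices; a new vertex in a solution can be exchanged for one of its two neighbors. By Menger's theorem, both versions become the deletion problem for $\Pi_k$.

Condition (A1) is immediate. For (A2), first delete all deletable terminals. An optimum solution of the remaining instance can be extended to a multiway cut by adding at most $m-1$ separators, each of size less than $k$. The 2-approximation for node-weighted multiway cut [13] therefore gives a solution of total size at most $m+2(\mathrm{OPT}+km)$.

Call two terminals *partners* if they have no separator in $G$ as required by $\Pi_k$. Declare a terminal idle if it has no partner. Deleting vertices creates no new partners, so (A3) holds.

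### 5.1 Splitting the graph

To prove (A4), set $r_0=4k$. Given $M$, set
$$s=M+4k,\qquad f=(k+s)4^{k+s},\qquad g=s+kf,$$
$$\beta=\frac1{12k(f+1)(g+1)},\qquad L=\frac4\beta,\qquad r=f,\qquad \delta=\frac\beta4.$$
Let $G$ and $X$ be as in (A4), and let $G'=G-X$. Note that $\beta m\ge4$ and $|X|\le m/4$.

We split $G'$ into *parts*. A part is a vertex set $P$ with a subset $\partial P$ of *portals*. Its *marked* vertices are its terminals and its portals. We start with the single part $V(G')$, which has no portals.

Suppose a part can be written as $P_1\cup P_2$, where

- $Y=P_1\cap P_2$ consists of fewer than $k$ deletable vertices,
- no edge joins $P_1\setminus Y$ to $P_2\setminus Y$, and
- each of $P_1\setminus Y$ and $P_2\setminus Y$ has more than $s$ marked vertices.

We then replace it by $P_1$ and $P_2$, with $\partial P_i=(\partial P\cap P_i)\cup Y$.

The *interiors* $P\setminus\partial P$ remain disjoint, and the neighbors of an interior in $G'$ are portals of its part. A vertex that lies in several parts is a portal of each. When there are $p$ parts,
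$$\sum_P|\partial P|<2kp.\tag{10}$$
If $p\ge2$, every part has more than $s$ marked vertices, so $sp<m+2kp$. The process therefore ends. From now on, $p$ is the final number of parts.

Call $C\subseteq P$ *small* if it is connected, has fewer than $k$ neighbors in $G'[P]$, and contains at most $s$ marked vertices.

**Lemma 5.1.** *For each $v\in P$, at most $f$ marked vertices lie in a small set together with $v$.*

*Proof.* We use the bound on important separators [10, Chapter 8]. For nonadjacent vertices $v,\omega$ and an integer $h$, it gives a family of at most $4^h$ vertex separators between them, each of size at most $h$. For every separator of size at most $h$, the component of $v$ is contained in the component of $v$ for some member of this family.

Add a vertex $\omega$ to $G'[P]$, and join each marked vertex $u$ to $\omega$ through a new vertex $u'$. A small set containing $v$ is now the component of $v$ for a separator of size at most $h=k+s$. A separator of that size leaves at most $h$ marked vertices in the component of $v$, because it contains $u'$ for each of them. The total is at most $h4^h=f$. □

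### 5.2 Finding exposed terminals

**Case 1: $p\ge\beta m$.** By (10), fewer than $p/2$ parts have more than $4k$ portals. At most $\beta m/4\le p/4$ interiors have load greater than $L$. So at least $p/4$ interiors are pieces of $G'$ with order at most $r_0$ and load between $s-4k=M$ and $L$.

By Remark 3.3, each of them has an exposed component that contains a terminal. These components are disjoint, so $X$ is $(r,\delta)$-exposing.

**Case 2: $p<\beta m$.** Let $\mathrm{Bad}(P)$ consist of the portals of $P$ and the marked vertices that share a small set with a portal. By Lemma 5.1 and (10),
$$b:=\sum_P|\mathrm{Bad}(P)|\le 2k(f+1)p.$$

A *flap* is a small set that contains no portal and is a piece of $G'$. Call a terminal *weak* if it lies in a flap and in no set $\mathrm{Bad}(P)$. Call a terminal *good* if it lies in an exposed flap.

**Claim 5.2.** *Let $t,t'$ be distinct terminals in a part $P$. Let $Y$ be a set of fewer than $k$ deletable vertices that separates them in $G'$. Then at least one of them lies in a small component of $G'[P]-Y$. If that terminal is not in $\mathrm{Bad}(P)$, its component is a flap. If, in addition, $t$ and $t'$ are partners, the flap is exposed.*

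*Proof.* Let $C$ be the component of $t$. If both components had more than $s$ marked vertices, we could split $P$ into $C\cup(Y\cap P)$ and $P\setminus C$. So one of them is small.

If its terminal is not in $\mathrm{Bad}(P)$, this component has no portal. It is then a component of $G'-Y$, and hence a flap. If it is not exposed, it is also a component of $G-Y$. In that case $t$ and $t'$ are not partners. □

Since $G'$ satisfies $\Pi_k$, the claim applies to every pair of terminals in a part. Each part thus has at most one terminal that is neither weak nor in $\mathrm{Bad}(P)$. So there are at least $m-|X|-b-p$ weak terminals.

Let $t\in P$ be weak but not good. Fix a flap $C_t\ni t$ and a partner $t'$ of $t$. As $C_t$ is not exposed, its neighbors in $G$ are fewer than $k$ deletable vertices. Hence $t'\in N[C_t]\subseteq P$.

Apply Claim 5.2 to $t$ and $t'$. The component of $t$ is not small, since $t$ would then be good. So $t'$ lies in a small set, and either $t'\in\mathrm{Bad}(P)$ or $t'$ is good. Charge $t$ to the pair $(P,t')$.

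**Claim 5.3.** *At most $g$ terminals are charged to any pair $(P,t')$.*

*Proof.* Fix a small set $C'\ni t'$. If $t$ is charged to the pair, then $C_t$ contains $t'$ or a neighbor of $t'$. Since $C_t$ is connected, either $C_t\subseteq C'$ or $C_t$ contains a neighbor of $C'$ in $G'[P]$.

The first alternative holds for at most $s$ terminals. The set $C'$ has fewer than $k$ such neighbors, so by Lemma 5.1 the second holds for at most $kf$ terminals. □

Let $q$ be the number of good terminals. A good terminal lies in only one part, so Claim 5.3 gives
$$m-|X|-b-p\le q+g(q+b).$$
Our choice of $\beta$ ensures $(g+1)b+p\le m/4$. Therefore
$$q\ge\frac{m}{2(g+1)}\ge\delta m.$$

Choose an exposed flap for each good terminal. Each has fewer than $k$ neighbors outside $X$, and by Lemma 5.1 every vertex lies in at most $f$ of them. Thus $X$ is $(r,\delta)$-exposing.

This proves (A4) for $\Pi_k$. Together with Theorem 3.1 and Section 4.2, it completes the proof of Theorem 1.1. □

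**Concluding remarks:** The main question left open is whether Theorem 1.1 holds with weights. We use unit weights when we delete the boundary of a piece, and when we finish an instance that has $O(\mathrm{OPT})$ terminals. Our constants are very large, and it would be interesting to know whether Theorem 1.2 admits the ratio $O(\log\eta)$ that [14] achieves without terminals. We do not resolve whether Subset-FVS has a 2-approximation.
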